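# Spanning-Tree Abstractions of Linear Consensus Networks with Tight Worst-Case Performance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much performance an undirected linear consensus network with $n$ nodes loses when only a spanning tree of its coupling graph is kept and its total link weight is redistributed over that tree. For the spectral zeta function of order $q\in[1,\infty]$, we prove that the worst-case loss factor is $\Theta(\min\{q,\log n\}\log n)$. It is therefore $\Theta(\log n)$ for the squared $\mathcal H_2$-norm and $\Theta(\log^2 n)$ for the $\mathcal H_\infty$-norm. One weighted tree, computed from the topology alone, attains the upper bound for all $q$ and against all nonnegative weightings of the original graph with the same total weight. The same tree is within a factor $O(\log^2 n)$ for every unitarily invariant norm of the steady-state output covariance. Some restriction on the measure is necessary, since a general homogeneous systemic measure can force a loss of order $n$.

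## I. Introduction

A consensus network consumes two resources, communication links and feedback gain. Siami and Motee [1], building on [2], showed that one can be exchanged for the other. For every $d>2$, their Proposition 1 gives a reweighted subnetwork with at most $dn/2$ links that is no worse than the original in any homogeneous systemic performance measure. The total weight grows by at most the factor
$$\left(\frac{\sqrt{2d}+2}{\sqrt{2d}-2}\right)^2 ,$$
which diverges as $d\to2$. This leaves out the sparsest connected architecture and raises our question: *what is the price of a spanning tree?*

For the full class of measures, the price is at least of order $n$ (Example 1). The same obstruction applies to every method that compares Laplacians in the semidefinite order. This includes ultrasparsifiers [3], [4], even if the best low-stretch trees [5] are used to build them. For the measures tabulated in [1], we show that the price is only polylogarithmic. We make three contributions.

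1. We construct one weighted spanning tree whose time constants satisfy a majorization inequality against every weighting of the graph with the same total weight (Theorem 2).
2. We deduce a loss of $O(\min\{q,\log n\}\log n)$ for the spectral zeta function of each order $q\ge1$. With $O(\log^2n)$ times the original total weight, the tree matches the original network in all measures of [1, Table I] at once (Corollary 1).
3. We prove a matching worst-case lower bound for every $q\in[1,\infty]$. It holds even when the tree is tailored to $q$ and to the original weights (Theorem 1).

Allocating a weight budget on a fixed graph was studied in [6] for the $\mathcal H_2$-norm and in [7] for the spectral gap. The closest result known to us is that of Olesker-Taylor and Zanetti [8]. They weight a breadth-first tree so that its spectral gap is at least a constant times the inverse squared diameter, at unit average degree. The case $q=\infty$ on its own can be assembled from this idea and Bourgain's embedding [9], and we claim no novelty for it. Our results also cover every finite $q\ge 1$, and they hold simultaneously. Goel and Post [10] build one tree in layers for all concave single-sink routing costs. We borrow their layered viewpoint, and credit other borrowed ideas where they are used.

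## II. Notation and Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes. Hop distances in $G$ and in a spanning tree $T$ are denoted by $\operatorname{dist}$ and $\operatorname{dist}_T$. A *weighting* assigns nonnegative weights to $E$ and has connected support. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $W(L)$ is the sum of the link weights. The *time constants* are
$$\tau_k(L)=1/\lambda_{k+1}(L),\qquad 1\le k\le n-1 .$$
The Euclidean norm is $\|\cdot\|$, and $M_n$ is the orthogonal projection onto vectors with zero sum. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. No hidden constant depends on $q$.

We use three classical facts, in which $1\le q<\infty$.

**(F1)** Let $x,y$ be nonnegative nonincreasing vectors with $\sum_{i\le k}x_i\le\sum_{i\le k}y_i$ for all $k$. Then every symmetric gauge function is at most as large at $x$ as at $y$. Also, $\sum\psi(x_i)\le\sum\psi(y_i)$ for every nondecreasing convex $\psi$ [18].

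**(F2)** If $A\succeq0$ and the vectors $u_i$ are orthonormal, then $\sum_i(u_i^{\mathsf T}Au_i)^q\le\operatorname{Tr}A^q$ [18].

**(F3)** If $x\ge0$ and $y_k=\sum_{i\ge k}x_i/i$, then $\|y\|_q\le q\|x\|_q$. This is Copson's inequality [19].

## III. Problem Statement

### A. Network Model and Performance Measures

As in [1], the network is
$$\dot x=-Lx+\xi,\qquad y=M_nx .$$
Under unit white noise, its steady-state output covariance is $\frac12L^\dagger$. The spectral zeta functions are
$$\zeta_q(L)=\Big(\sum_k\tau_k(L)^q\Big)^{1/q},\qquad \zeta_\infty(L)=\tau_1(L).$$
The squared $\mathcal H_2$-norm is $\zeta_1/2$, the $\mathcal H_\infty$-norm is $\zeta_\infty$, and the Hankel norm is $\zeta_\infty/2$. The $\mathcal H_p$-norm is a multiple of $\zeta_{p-1}^{1-1/p}$, and the second-order $\mathcal H_2$ measure of [1] is a multiple of $\zeta_2$.

The $\gamma$-entropy equals $\sum_k\psi(\tau_k)$, where
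$$\psi(\tau)=\gamma^2\big(1-\sqrt{1-\tau^2/\gamma^2}\,\big)/\tau$$
for $\tau\le\gamma$, and $\psi=\infty$ otherwise. This function is nondecreasing and convex because its power series has nonnegative coefficients.

The local deviation errors are multiples of $\sum_vd_v^{-1}$ and $\sum_vd_v^{-2}$, where $d_v$ is the weighted degree. The uncertainty volume is a multiple of $\prod_k\tau_k$.

### B. Tree Abstraction Problem

**Definition 1.** A *tree abstraction* of a network $L$ is a positively weighted spanning tree of its coupling graph whose Laplacian $L_T$ satisfies $W(L_T)=W(L)$. The *price of a tree* is
$$\mathcal P_q(n)=\sup_L\ \inf_{L_T}\ \frac{\zeta_q(L_T)}{\zeta_q(L)},$$
where $L$ ranges over connected networks with between $2$ and $n$ nodes.

The comparison is one-sided, as in [1, Proposition 1]: the tree is allowed to perform better than the original.

## IV. Intrinsic Limits of Tree Abstractions

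We first bound the performance of a tree by a branched transport cost [16]. Root $T$ at a centroid, and let $n_e$ be the number of nodes below link $e$, so that $n_e\le n/2$.

**Lemma 1.** *Let $1\le q<\infty$ and $\beta=1/(2q)$, and let $J\ge0$ be an integer with $n\le2^{2qJ+1}$. Every weighted tree on $n$ nodes satisfies*
$$\Big(\sum_en_e^{1-\beta}\Big)^2\le 8\,W(L_T)\,\zeta_q(L_T)\,\big(n(J+1)\big)^{1-1/q}.$$

*Proof.* Give link $e$ the class $\lfloor\log_2n_e^\beta\rfloor\in\{0,\dots,J\}$. Classes do not decrease toward the root. For each link with no parent link of the same class, form a *piece* $P$ consisting of that link and all links of its class below it. The pieces partition the links.

Let $n_P$ be the number of nodes below the top link of $P$, and let $W_P$ be the total weight of $P$. Within one class these node sets are disjoint, so $\sum_Pn_P\le n(J+1)$.

Let $f_P(v)$ count the links of $P$ between $v$ and the root. Then $f_P^{\mathsf T}L_Tf_{P'}$ equals $W_P$ if $P=P'$ and vanishes otherwise. Applying (F2) to $L_T^\dagger$ and the vectors $L_T^{1/2}f_P/\sqrt{W_P}$ shows that the numbers $t_P=\|M_nf_P\|^2/W_P$ satisfy $\|t\|_q\le\zeta_q(L_T)$.

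The support of $f_P$ has $n_P\le n/2$ nodes, so $\|f_P\|^2\le2t_PW_P$. Since $\sum_vf_P(v)=\sum_{e\in P}n_e$, we get
$$\sum_{e\in P}n_e^{1-\beta}\le2n_P^{-\beta}\sqrt{n_P}\,\|f_P\|\le\big(8\,n_P^{1-1/q}\,t_PW_P\big)^{1/2}.$$
Summing over $P$ and applying the Cauchy–Schwarz and Hölder inequalities completes the proof. ∎

The hard networks have dimension $2q$, in both volume growth and spectrum.

**Lemma 2.** *Let $1\le q<\infty$, and write $2q=D+1+\alpha$ with $D\ge1$ an integer and $0\le\alpha<1$. Let $m=2^J$ for an integer $J\ge2$. There is a connected network with $m^{2q}/2\le n\le2m^{2q}$ such that*

*(i) every ball of integer radius $r\ge D$ has at most $(C_0r/D)^{2q}$ nodes, where $C_0$ is an absolute constant;*

*(ii) $W(L)\,\zeta_q(L)\lesssim n\,m^2J^{1/q}$.*

*Proof.* We take the Cartesian product of two networks.

*First factor.* Choose a prime $p\in[m^D,2m^D]$ and independent uniform nonzero residues $g_1,\dots,g_D$. For each $i$ and each $x\in\mathbb Z_p$, add unit weight to the link $\{x,x+g_i\}$. A ball of radius $r\ge D$ has at most $2^D\binom{r+D}{D}\le(4er/D)^D$ nodes.

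The nonzero eigenvalues are $\sum_i4\sin^2(\pi jg_i/p)$ for $j\ne0$. For $s>0$,
$$\mathbb E\,e^{-4s^2\sin^2(\pi jg_i/p)}\le\frac1{p-1}\int_{\mathbb R}e^{-16s^2x^2/p^2}\,dx\le\frac1s .$$
By Markov's inequality, the expected number of nonzero eigenvalues not exceeding $D/s^2$ is at most $2(em/s)^D$. In particular, the spectral gap exceeds $D/(24m)^2$ with probability greater than $3/4$.

*Second factor.* This is a discrete version of Laakso's construction [17]. Put
$$I=\{1\le b\le J:\lfloor\alpha b\rfloor>\lfloor\alpha(b-1)\rfloor\}.$$
On $\mathbb Z_m\times\{0,1\}^I$, link $(x,y)$ to $(x\pm1,y)$. If $b\in I$ and $x\equiv2^{b-1}\pmod{2^b}$, also link it to the node obtained by flipping bit $b$. All links have weight $D$, and each node has at most three neighbors.

Within $r$ steps of a given node, at most one bit with $2^{b-1}>2r$ can be flipped. A ball of radius $r\ge1$ therefore has at most $(2r+1)\cdot2(4r)^\alpha$ nodes. Multiplying the two ball bounds and using $D^{1+\alpha}\le4^D$ gives (i).

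The characters of $\{0,1\}^I$ split the Laplacian of this factor into blocks indexed by subsets $\chi\subseteq I$. The quadratic form of a block is
$$D\sum_x\big(f(x+1)-f(x)\big)^2+2D\sum_{b\in\chi}\ \sum_{x\equiv2^{b-1}\ (\mathrm{mod}\ 2^b)}f(x)^2 .$$
For $b\in\chi$, this form is at least $D4^{-b}\|f\|^2$. To see this, cut the cycle into arcs of $2^b$ nodes that start at the positions in the inner sum, and apply Cauchy–Schwarz along each arc. It follows that the spectral gap of this factor is at least $D/m^2$.

It also follows that a block can have an eigenvalue not exceeding $D/s^2$ only if $2^b\ge s$ for all $b\in\chi$. For $s\le24m$, there are $O((m/s)^\alpha)$ such blocks. By comparison with the cycle, each has $O(m/s)$ such eigenvalues.

*The product.* It has $n=pm2^{\lfloor\alpha J\rfloor}$ nodes, total weight at most $3nD$, and largest eigenvalue at most $10D$. Let $\nu(s)$ count its eigenvalues not exceeding $D/s^2$. The preceding estimates give $\mathbb E\,\nu(s)\le(Cm/s)^{2q}$ for $s\le24m$. When the spectral gap exceeds $D/(24m)^2$,
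$$\zeta_q(L)^q\le\sum_{s\in\{2^{-2},\,2^{-1},\,\dots,\,2^{J+4}\}}\nu(s)\,(4s^2/D)^q .$$
The right side has mean at most $(J+7)(4C^2m^2/D)^q$. With positive probability, the gap condition holds and the right side is at most twice this bound. Such an outcome satisfies (ii). ∎

**Theorem 1.** *For all $n\ge2$ and $1\le q\le\infty$,*
$$\mathcal P_q(n)\gtrsim\min\{q,\log n\}\,\log n .$$

*Proof.* First let $q<\infty$, and take any spanning tree of the network in Lemma 2. For now, $n$ denotes the size of that network. Given $(3C_0)^{2q}\le M\le n/4$, put $r=\lfloor DM^\beta/(3C_0)\rfloor\ge D$. Balls of radius $3r$ then have at most $M$ nodes. We claim that
$$\sum_e\min\{n_e,M\}\ge nr/4\gtrsim nDM^\beta. \tag{1}$$

The root and the links with $n_e\ge M$ form a subtree, say with $X$ links. If $X\ge nr/(4M)$, then (1) holds. Otherwise, a closed walk around this subtree shows that $X/r+1$ balls of radius $2r$ suffice to cover it. At most $(X/r+1)M\le n/2$ nodes are therefore within distance $r$ of it. The sum of the tree distances to the subtree equals $\sum_{e:\,n_e<M}n_e$ and is at least $nr/2$. This proves (1).

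We now express the concave cost as a mixture of truncated linear costs, as in [15]:
$$x^{1-\beta}=\beta(1-\beta)\int_0^\infty\min\{x,M\}\,M^{-1-\beta}\,dM .$$
Since $\beta D\ge1/3$ and $\beta\le1/2$, inequality (1) gives
$$\sum_en_e^{1-\beta}\gtrsim n\log\frac{n}{4(3C_0)^{2q}}\gtrsim nqJ,$$
provided that $J\ge J_0$ for an absolute integer constant $J_0\ge2$. Lemma 1 now yields
$$W(L_T)\,\zeta_q(L_T)\gtrsim q^2J\cdot n\,m^2J^{1/q}.$$
By Lemma 2(ii), every tree abstraction loses a factor of order at least $q^2J$.

Now let $n$ be the prescribed bound on the size, and put $q_0=\log_2(n/2)/(2J_0)$.

- If $q\le q_0$, take $J=\lfloor\log_2(n/2)/(2q)\rfloor$. Then $q^2J\gtrsim q\log n$.
- If $q>q_0\ge1$, use the network for $q_0$ and note that $\zeta_q\le\zeta_{q_0}\le n^{1/q_0}\zeta_q\lesssim\zeta_q$.
- If $q_0<1$, then $n$ is bounded and the two-node network suffices. ∎

## V. Tree Abstraction with Guaranteed Bounds

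We now match Theorem 1. The construction orders the nodes, grows a tree, and assigns its weights. None of these steps uses the original weights.

### A. Ordering the Nodes

We apply the reverse greedy rule of [11] to squared distances. Start with $S_n=V$. Obtain $S_{m-1}$ from $S_m$ by deleting a node so that $\|\operatorname{dist}(\cdot,S_{m-1})\|$ is as small as possible. The *rank* of $v$ is the least $m$ with $v\in S_m$. Put
$$a_m=\|\operatorname{dist}(\cdot,S_m)\|,$$
with $a_m=0$ for $m\ge n$. Let $N=\lfloor\log_2(n-1)\rfloor$, and define
$$\sigma_l=a_{2^{l+1}-1}-a_{2^{l+2}-1},\qquad0\le l\le N .$$
These numbers are nonnegative and $\sigma_0>0$. Telescoping gives
$$a_m\le\sum_{l:\ 2^l>m/4}\sigma_l . \tag{2}$$

Each decrement $\sigma_l$ forces slow modes, however the links are weighted. The proof uses disjointly supported test functions, a standard tool for higher eigenvalues [12], [13].

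**Lemma 3.** *Every weighting $L$ of $G$ satisfies $\sigma_l^2\le256\,W(L)\,\tau_{2^l}(L)$ for $0\le l\le N$.*

*Proof.* Write $i=2^l$, $W=W(L)$ and $b=4\sqrt{W\tau_i}$. Fix $m$ with $2i\le m\le n$, and let $\delta=\operatorname{dist}(\cdot,S_m)$. For $s\in S_m$, define
$$f_s=\operatorname{dist}(\cdot,S_m\setminus\{s\})-\delta .$$
This function is positive exactly where $s$ is the unique nearest point of $S_m$. The functions $f_s$ are therefore nonzero and have disjoint supports.

Across a link, at most two of them change, each by at most $2$. Hence $\sum_sf_s^{\mathsf T}Lf_s\le8W$. For the same reason, every combination $g=\sum_s c_sf_s$ satisfies
$$g^{\mathsf T}Lg\le2\sum_sc_s^2\,f_s^{\mathsf T}Lf_s .$$
By the Courant–Fischer theorem, at most $i$ of the functions satisfy $\|f_s\|^2>2\tau_i\,f_s^{\mathsf T}Lf_s$.

Choose $i$ of the other functions. Their sum $f$ has $\|f\|\le b$. Deleting $s$ replaces $\delta$ by $\delta+f_s$, so averaging over the chosen nodes gives
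$$a_{m-1}^2\le a_m^2+\frac{2\delta^{\mathsf T}f+\|f\|^2}{i}\le a_m^2+\frac{2a_mb+b^2}{i}.$$
The resulting bound is trivial for $m>n$. With $x_m=\max\{a_m,b\}$, it implies $x_{m-1}\le x_m+3b/(2i)$. Summing over $2i\le m\le4i-1$ gives $a_{2i-1}\le a_{4i-1}+4b$. ∎

### B. Growing the Tree

For $j\ge0$, let
$$R_j=26^{-j}a_1,\qquad k_j=\min\{m:a_m\le R_j\},\qquad\delta_j=\operatorname{dist}(\cdot,S_{k_j}).$$
Then $k_0=1$ and $\|\delta_j\|\le R_j$. The node in $S_1$ is the root.

**Algorithm 1.** Start with $U_0=S_1$. Stage $j$ extends a tree on $U_j\supseteq S_{k_j}$ to a tree on $U_{j+1}\supseteq S_{k_{j+1}}$. Write $\phi_j=\operatorname{dist}(\cdot,U_j)$.

1. Put a token on each node of $S_{k_{j+1}}\setminus U_j$.
2. For $r=2^{\lceil\log_2n\rceil},\dots,4,2,1$, perform the following round.
   - **Move.** Each token at a node with $r/2<\phi_j\le r$ follows a shortest path toward $U_j$ until $\phi_j=\lceil r/2\rceil$. The path traversed, possibly a single node, is its *track*.
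   - **Merge.** Select a maximal family of these tracks at pairwise distances greater than $r/4$. Their tokens survive. Join each other track to a selected one by a path of length at most $r/4$, and discard its token.
   - **Claim.** For each selected track, find the node of least rank within distance $r/4$ of it. If this node is within distance $r/8$, the track *claims* it and is joined to it by a shortest path.
3. Move each remaining token across one link into $U_j$. The nodes reached are the *feet* of the stage.
4. In the union of all paths and links used in this stage, take a breadth-first forest rooted at the feet, and add it to the tree.

Since $a_1\le n^{3/2}$ and $a_m\ge1$ for $m<n$, we have $U_j=V$ after $O(\log n)$ stages.

A track together with its own joining path, if it has one, is called a *segment of scale $r$*. A segment has at most $r$ nodes, and each of them satisfies
$$r/4\le\phi_j(x)\le5r/4 . \tag{3}$$
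Thus segments avoid $U_j$.

From any node of a segment, a surviving token is reached within $5r/4$ steps along the paths of that round. Summing over the remaining rounds, a foot is reached within $3r$ steps. Step 4 therefore attaches every segment node, and the output is a spanning tree $T$.

For a node $x$ added in stage $j$, put $\phi(x)=\phi_j(x)$. By (3),
$$x\text{ is within tree distance }12\,\phi(x)\text{ of a foot of its stage.} \tag{4}$$

Merging and claiming limit the number of segments that pass near nodes of low rank.

**Lemma 4.** *Fix $c\ge0$ and let $k=k_c$. Call a segment of scale $r$ close if it has a node within distance $r/16$ of $S_k$. Over all stages and scales, there are at most $36(k-1)$ close segments.*

*Proof.* By (3), close segments occur only in stages $j<c$. These stages use at most $k-1$ tokens in total. Hence at most $k-1$ close segments have a track that was not selected.

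Any two selected tracks of the same scale $r$ are more than $r/4$ apart. Within a stage, this holds by selection. Across stages, it holds because the later track is at distance at least $r/2$ from the existing tree.

Suppose the track of a close segment claims a node $u$. Some node of $S_k$ is within $r/8+r/16$ of the track, so $u\in S_k$ by minimality of rank. The node $u$ is not the root and enters the tree in exactly one stage. By (3), it can be claimed at no more than three scales, and by separation at most once per scale. This case contributes at most $3(k-1)$ segments.

Each remaining close segment is a selected track that claims nothing. Choose $s\in S_k$ within $r/16$ of it. The node $u$ of least rank within $r/4$ of the track also belongs to $S_k$, and it is more than $r/8$ from the track. Therefore
$$r/16<\operatorname{dist}(s,u)\le r .$$
For a fixed $r$, the chosen nodes $s$ are more than $r/8$ apart.

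Take a minimum spanning tree of the metric space $(S_k,\operatorname{dist})$, with edge lengths $\ell_e$, and retain its edges of length at most $r$. Each chosen $s$ lies in the same component as its $u$. A component containing $z\ge1$ chosen nodes has total length at least $zr/16$. For $z=1$, this follows from the pair $s,u$. For $z\ge2$, it follows because twice the length of the component bounds a tour through those nodes.

The number of remaining close segments is thus at most
$$\sum_{r=1,2,4,\dots}\frac{16}{r}\sum_{e:\ \ell_e\le r}\ell_e\le32(k-1).$$
Adding the three cases proves the lemma. ∎

**Lemma 5.** *For every $1\le k\le n$, one can find a nonempty set $S$ of at most $k$ nodes such that*
$$\|\operatorname{dist}_T(\cdot,S)\|\lesssim A_k:=\max_{m\le k}\,(m/k)^{2/3}a_m .$$

*Proof.* *Step 1: reaching $U_j$.* Let $h_j=\operatorname{dist}_T(\cdot,U_j)$. Given $v$, let $x$ be its nearest node of $U_{j+1}$ in $T$. Then $\phi_j(x)\le\delta_j(v)+h_{j+1}(v)$, so (4) gives
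$$h_j\le13h_{j+1}+12\delta_j .$$
Backward induction yields $\|h_j\|\le24R_j$.

*Step 2: covering nodes near $S_{k_c}$.* Let $X_c$ be the set of non-root nodes $x$ with $\delta_c(x)\le\phi(x)/41$. Note that $X_0$ is empty. For any $t\ge1$, we construct a set $Z_c$ with
$$|Z_c|\lesssim t(k_c-1),\qquad\operatorname{dist}_T(x,Z_c)\le\phi(x)/t\quad\text{for all }x\in X_c. \tag{5}$$

Give each non-root node $y$ the mass $1/\phi(y)$. By (3), every segment has mass at most $4$. By Lemma 4, the close segments have total mass $O(k_c-1)$.

For $x\in X_c$, let $Q_x$ consist of $x$ and the next $\lfloor\phi(x)/(41t)\rfloor$ nodes toward the root. Every $y\in Q_x$ was added in the same stage as $x$, and
$$\tfrac{40}{41}\phi(x)\le\phi(y)\le\tfrac{42}{41}\phi(x),\qquad\delta_c(y)\le\tfrac2{41}\phi(x)\le\tfrac1{20}\phi(y).$$
By (3), each such $y$ lies in a close segment. The mass of $Q_x$ is at least $1/(42t)$.

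Take a maximal disjoint family of the sets $Q_x$, and let $Z_c$ consist of their starting nodes. The size bound in (5) follows by comparing masses. Every $Q_x$ meets some $Q_{x'}$ with $x'\in Z_c$. In that case $\phi(x')\le\frac{42}{40}\phi(x)$, which gives the distance bound.

*Step 3: choosing $S$.* Let $K$ be a large absolute constant. Let $i$ be the largest index with $R_i\ge KA_k$, or $i=0$ if there is none. In both cases $R_i\le26KA_k$.

For $1\le c\le i$, construct $Z_c$ with $t=t_c:=(R_c/R_i)^{5/4}$. Let $S$ consist of these sets, the root, and the at most $k_i-1$ feet of the stages $j<i$.

If $1\le c\le i$ and $m=k_c-1\ge1$, then $a_m>R_c\ge A_k\ge a_k$. Hence $m<k$ and $R_c<A_k(k/m)^{2/3}$. It follows that
$$k_c-1\le k(A_k/R_c)^{3/2}\le kK^{-3/2}(R_i/R_c)^{3/2}.$$
Consequently,
$$|S|-1\lesssim kK^{-3/2}\sum_{c=1}^i(R_i/R_c)^{1/4}\lesssim kK^{-3/2}.$$
For large $K$, this gives $|S|-1<k$, that is, $|S|\le k$.

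Now let $x\in U_i$ be a non-root node. If $x\notin X_i$, then (4) gives $\operatorname{dist}_T(x,S)\lesssim\delta_i(x)$. Otherwise, let $c\ge1$ be least with $x\in X_c$. Since $x\notin X_{c-1}$, (5) gives $\operatorname{dist}_T(x,S)\lesssim\delta_{c-1}(x)/t_c$.

Routing each node through its nearest node of $U_i$ in $T$, we obtain the pointwise bound
$$\operatorname{dist}_T(\cdot,S)\lesssim h_i+\delta_i+\sum_{c=1}^i\frac{\delta_{c-1}+h_i}{t_c}.$$
The norm of the right side is at most a constant times $R_i+\sum_{c=1}^iR_c/t_c\lesssim R_i\lesssim A_k$. ∎

### C. Guaranteed Performance Bounds

We normalize the total weight to one. Other budgets follow by scaling.

**Theorem 2.** *Every connected undirected graph $G$ with $n\ge2$ nodes has a weighted spanning tree with $W(L_T)=1$ and the following property. For every weighting $L$ of $G$ with $W(L)=1$, and every $1\le k\le n-1$,*
$$\sum_{i=1}^k\tau_i(L_T)\ \lesssim\ \log n\,\sum_{i=1}^{n-1}\min\Big\{1,\frac ki\Big\}\,\tau_i(L). \tag{6}$$
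*All tree weights are at least $1/(2(n-1))$. The tree and its weights are computed from $G$ alone, deterministically and in polynomial time in real arithmetic.*

*Proof.* Let $T$ be the output of Algorithm 1.

*Weights for one set.* We use the path method [14], [8]. Given a nonempty set $S$, route each node $v$ to $S$ by a shortest path in $T$. Add the weight $\operatorname{dist}_T(v,S)$ to every link of this path. The resulting weights $\omega^S$ have total $\|\operatorname{dist}_T(\cdot,S)\|^2$. If $f$ vanishes on $S$, then Cauchy–Schwarz along each path gives
$$\|f\|^2\le\sum_{\{x,y\}\in T}\omega^S_{xy}\big(f(x)-f(y)\big)^2. \tag{7}$$

*Combining the sets.* For $0\le l\le N$, define
$$g_l=\sum_{j=0}^l2^{-2(l-j)/3}\sigma_j,\qquad\theta_l=\sum_{j=l}^Ng_j^2>0 .$$
By (2), and because $g_j\ge\sigma_j$,
$$A_{2^l}\le\sum_{j=0}^N\min\{1,2^{2(j+2-l)/3}\}\,\sigma_j\lesssim\sum_{j=l}^Ng_j. \tag{8}$$

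Set $l_0=0$. Let $l_{p+1}$ be the least $l\le N$ with $\theta_l\le\theta_{l_p}/2$. If there is none, set $l_{p+1}=N+1$ and stop. The block lengths $b_p=l_{p+1}-l_p$ sum to $N+1$.

For each block, let $S^{(p)}$ be the set given by Lemma 5 for $k=2^{l_p}$. Put
$$\omega=\sum_p\frac{\omega^{S^{(p)}}}{\theta_{l_p}} .$$
Cauchy–Schwarz within each block gives
$$\sum_{j\ge l_p}g_j\le\sum_{p'\ge p}\sqrt{b_{p'}\theta_{l_{p'}}}\le\sqrt{\theta_{l_p}}\sum_{p'\ge p}2^{-(p'-p)/2}\sqrt{b_{p'}} .$$
By (8) and Young's convolution inequality, the total weight $\Omega>0$ of $\omega$ satisfies
$$\Omega\lesssim\sum_pb_p\lesssim\log n .$$
We give link $e$ the final weight
$$\frac{\omega_e}{2\Omega}+\frac1{2(n-1)} .$$

*Time constants.* Inequality (7) and the Courant–Fischer theorem give $\tau_{2^{l_p}}(L_T)\le2\Omega\theta_{l_p}$. For $l_p\le l<l_{p+1}$ we have $\theta_{l_p}\le2\theta_l$. Hence $\tau_{2^l}(L_T)\le4\Omega\theta_l$ for every $l$, and
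$$\sum_{i\le k}\tau_i(L_T)\le4\Omega\sum_{l:\ 2^l\le k}2^l\theta_l\le8\Omega\sum_{l=0}^N\min\{2^l,k\}\,g_l^2 . \tag{9}$$

Cauchy–Schwarz gives $g_l^2\lesssim\sum_{j\le l}2^{-7(l-j)/6}\sigma_j^2$. Also, $\min\{2^l,k\}\le2^{l-j}\min\{2^j,k\}$ for $j\le l$. Summing the geometric series and applying Lemma 3, we find
$$\sum_l\min\{2^l,k\}\,g_l^2\lesssim\sum_j\min\{2^j,k\}\,\sigma_j^2\lesssim\sum_j\min\{2^j,k\}\,\tau_{2^j}(L).$$
Finally, since the time constants are nonincreasing,
$$\min\{2^j,k\}\,\tau_{2^j}(L)\le2\sum_{2^{j-1}<i\le2^j}\min\{1,k/i\}\,\tau_i(L).$$
Substitution into (9) proves (6).

The construction uses polynomially many shortest-path computations, greedy selections and evaluations of explicit formulas. ∎

**Corollary 1.** *Let $L_T$ be the tree of Theorem 2, and let $L$ be any weighting of $G$ with $W(L)=1$.*

*(i) For every $1\le q\le\infty$,*
$$\zeta_q(L_T)\lesssim\min\{q,\log n\}\,\log n\cdot\zeta_q(L).$$
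*Consequently, $\mathcal P_q(n)=\Theta(\min\{q,\log n\}\log n)$, uniformly in $q$.*

*(ii) Let $\kappa=C\log^2n$ for a suitable absolute constant $C$. Then $\kappa L_T$ is no worse than $L$ in every unitarily invariant norm of the output covariance, and in every measure $\sum_k\psi(\tau_k)$ with $\psi$ nondecreasing and convex. The order of $\kappa$ is optimal in the worst case.*

*(iii) The network $4L_T$ is no worse than $L$ in both local deviation errors and in uncertainty volume.*

*Proof.* Since $k\tau_k\le\sum_{i\le k}\tau_i$, the sum on the right of (6) is at most $(1+\log n)\sum_{i\le k}\tau_i(L)$. By (F1), this proves the inequalities in (ii) and the bound $O(\log^2n)$ in (i).

The same sum also equals $\sum_{j\le k}y_j$ for the nonincreasing sequence $y_j=\sum_{i\ge j}\tau_i(L)/i$. Facts (F1) and (F3) then give the bound $O(q\log n)$. Theorem 1 supplies both optimality statements.

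For (iii), every weighted degree of $4L_T$ is at least $2/n$, which is the average degree of $L$. Jensen's inequality gives the claim for the local deviation errors. By the matrix-tree theorem, the product of the nonzero eigenvalues of $4L_T$ is at least $n(2/(n-1))^{n-1}$. By the arithmetic–geometric mean inequality, the corresponding product for $L$ is at most $(2/(n-1))^{n-1}$. ∎

In view of Section III-A, parts (ii) and (iii) cover every measure in [1, Table I].

## VI. Illustrative Examples

**Example 1.** Let $G$ be the cycle on $n\ge3$ nodes with unit weights. For a network $L'$ on the same nodes, let $\rho(L')$ be its largest effective resistance between two consecutive nodes of the cycle. This measure is monotone, convex and homogeneous of order $-1$, so it is a homogeneous systemic measure in the sense of [1].

The cycle has $\rho<1$. Every spanning tree is a path whose ends are consecutive on the cycle. At total weight $n$, it satisfies
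$$\rho(L_T)=\sum_{e\in T}\frac1{w_e}\ge\frac{(n-1)^2}{n}.$$
Thus Corollary 1 cannot extend to all homogeneous systemic measures. Likewise, the semidefinite inequality $\kappa L_T\succeq L$ requires $\kappa\gtrsim n$.

**Example 2.** For $q=1$, Lemma 2 has $D=1$ and $\alpha=0$, and its network is a two-dimensional torus with unit weights. Every tree abstraction of this torus increases the squared $\mathcal H_2$-norm by a factor of order at least $\log n$. By Corollary 1, no network of the same size is worse by more than a constant factor.

## VII. Discussion

For the measures tabulated in [1], all cycles of a consensus network can be removed at a polylogarithmic cost in total gain. The price for $\zeta_q$ has a geometric interpretation. A network of dimension $2q$ has about $(\log n)/q$ length scales and serves all of them with the same weights. A tree must fund these scales separately, and in the hard networks each scale costs a factor of order $q^2$.

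The results constrain only the total weight, so an individual tree link may carry much more gain than it did originally. They also do not cover every spectral systemic measure. For example, (6) gives no comparison for $(\lambda_2+\dots+\lambda_k)^{-1}$ when the original spectrum has a large gap. We leave open whether $O(\log^2n)$ times the total weight lets one spanning tree dominate every Laplacian eigenvalue individually.
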